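# SOME SHARP EFFICIENCY BOUNDS FOR PROPORTIONAL CONTROL OF NONLINEAR PROCESSES WITH REVERSIBLE DISTURBANCES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Comer [3] studies a plant with output $Y_n=M(X_n)+Z_n$, where $X_n$ is a valve setting, $M$ is an increasing response and $\{Z_n\}$ is a correlated disturbance. With the target taken to be zero, his basic procedure is the proportional control of Box and Jenkins [2], $X_{n+1}=X_n-aY_n$. He compares its asymptotic mean square loss $T(a)$ with the loss $\hat T$ of an ideal procedure that knows both $M$ and the law of the disturbance.

Comer calculates these losses for $M(x)=x$ and a first-order autoregressive disturbance, and finds that $a=.5$ does well. He cautions that this choice needs a linear response of known slope, although his simulations suggest that moderate nonlinearity does little harm. We ask how much harm it can do. *If the slopes of $M$ are known only to lie between $\beta_*$ and $\beta^*$, which gain should be used, and how close to the ideal loss is it certain to come?*

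Positive correlation of the disturbance guarantees nothing (Section 9). We assume that the disturbance is a function of a stationary reversible Markov chain with a nonnegative definite transition operator. This covers every square-integrable function of a stationary reversible continuous-time Markov process read at equally spaced times. No rate of mixing is assumed. Throughout, $X_n$ is unbounded and there is no time lag.

Our first result is that, for a scalar Gaussian disturbance of this kind and every $0<a<2/\beta^*$,

$$T(a)\le K(a)\,\hat T,\qquad K(a)=\max\Big\{\frac1{a\beta_*(2-a\beta_*)},\ \frac2{2-a\beta^*}\Big\}. \tag{1}$$

The constant is sharp already for Comer's examples with slopes $\beta_*$ and $\beta^*$. Thus no nonlinear response is worse than the worst linear one. We also prove (1) without normality, and for gradient responses in any dimension, when $(2-a\beta_*)(2-a\beta^*)\ge2$.

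To describe the consequences, put $\kappa=\beta^*/\beta_*$ and

$$r_\kappa=\frac{\sqrt{\kappa^2+8\kappa}-\kappa}4,\qquad a_\kappa=\frac{1-r_\kappa}{\beta_*},\qquad e(\kappa)=1-r_\kappa^2. \tag{2}$$

Then $e(1)=3/4$, $e(2)=(\sqrt5-1)/2$, and $e(\kappa)\sim4/\kappa$ as $\kappa\to\infty$.

In the scalar Gaussian case $a_\kappa$ is the minimax gain for every $\kappa$, and its worst efficiency $\hat T/T(a_\kappa)$ is exactly $e(\kappa)$. In the general case the same holds for $\kappa\le2$. For $\kappa>2$ an explicit gain guarantees $\max\{.9,\,1-\kappa^{-1/2}\}\,e(\kappa)$. Over the general class, even a gain chosen with full knowledge of the process cannot guarantee more than $e(\kappa)$. We do not know whether the remaining gap for $\kappa>2$, which is at most ten percent, can be closed.

For linear $M$, inequality (1) follows at once from the spectral theorem and the autoregressive calculations of Cox [4] and Comer. The content of this paper is the nonlinear case, in which the loss is no longer determined by the covariances of the disturbance.

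The closest later work known to us regards the procedure as gradient descent. Madden, Becker and Dall'Anese [9] find the tight tracking bound under arbitrary drift, and Cutler, Drusvyatskiy and Harchaoui [5] add noise. In both, the mean square drift is multiplied by a factor of order $(a\beta_*)^{-2}$. Even [6] and Khodadadian [7] allow dependent noise, with bounds that involve a mixing or correlation time. These results do not compare the loss with $\hat T$. For the present loss, Theorem 3 shows that reversibility reduces the factor $(a\beta_*)^{-2}$ to exactly $[a\beta_*(2-a\beta_*)]^{-1}$ when $a\beta^*\le1$ and $a\beta_*\le2/5$.

Two ideas are borrowed. Lemma 1, applied to time shifts, is the rearrangement inequality behind the multipliers of Willems and Brockett [12] and Zames and Falb [13]. It has been applied to gradient methods in [8], and related inequalities are used for white noise in [10]. The idea that a reversible chain spreads no faster than a random walk is Ball's [1]. Here we combine the two by applying the rearrangement inequality to the system and a copy of it driven by the disturbance read backwards.

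Sections 2 and 3 define the system, and Section 4 derives the basic inequalities. Sections 5 and 6 treat Gaussian and general disturbances. Sections 7 and 8 concern the choice of gain, and Section 9 gives examples.

**2. The process.** The variables take values in $\mathbb R^d$, the target is zero, and

$$Y_n=M(X_n)+Z_n. \tag{3}$$

We always assume the following condition, with $0<\beta_*\le\beta^*$.

CONDITION M. $M$ is the gradient of a differentiable function $\Phi$ such that $\Phi(x)-\beta_*|x|^2/2$ and $\beta^*|x|^2/2-\Phi(x)$ are convex.

For $d=1$ this is Comer's requirement that the difference quotients of $M$ lie in $[\beta_*,\beta^*]$. We use two conditions on the disturbance.

CONDITION R. $Z_n=z(S_n)$ and $E|Z_n|^2<\infty$, where $\{S_n,\ n\in\mathbb Z\}$ is a stationary reversible Markov chain whose transition operator $P$ is nonnegative definite.

Reversibility means that $P$ is self-adjoint for the inner product $(f,g)=E\langle f(S_0),g(S_0)\rangle$. If the chain is sampled from a reversible continuous-time process, then $P$ is the square of the half-step operator, so it is automatically nonnegative definite.

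CONDITION G. $d=1$, and $\{Z_n\}$ is a centered stationary Gaussian sequence with

$$EZ_0Z_n=\int_{[0,1)}c^{|n|}\,\nu(dc)$$

for a finite measure $\nu$.

By the spectral theorem, the covariances of a scalar sequence satisfying Condition R have this form, apart from a possible constant term. Comer's examples are those in which $\nu$ is a point mass. Other choices of $\nu$ give independent measurement error, several time scales, or long memory.

**3. The control procedure and the system.** Fix $0<a<2/\beta^*$ and let

$$X_{n+1}=X_n-aY_n,\qquad r=1-a\beta_*,\qquad s=1-a\beta^*. \tag{4}$$

Then $-1<s\le r<1$ and $K(a)=\max\{1/(1-r^2),\,2/(1+s)\}$.

The map $x\mapsto x-aM(x)$ is a contraction with constant $\varrho=\max(|r|,|s|)$. Starting (4) in the remote past therefore gives a stationary square-integrable solution $X_{n+1}=F(Z_n,Z_{n-1},\dots)$, where

$$|F(y_0,y_1,\dots)-F(y_0',y_1',\dots)|\le a\sum_{j\ge0}\varrho^j|y_j-y_j'|.$$

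A solution started from a fixed point approaches this one in mean square. We work with the stationary solution, so that $T(a)=E|Y_n|^2$. The contraction also shows that $T(a)$ is continuous under mean square approximation of the disturbance, and under uniform approximation of $M$ within Condition M. Applied to $X_n$ and $X_{n+1}$, it gives

$$|Y_{n+1}-(Z_{n+1}-Z_n)|\le\varrho\,|Y_n|. \tag{5}$$

The ideal procedure cancels the conditional mean of the next disturbance. Its loss is

$$\hat T=E|Z_1-E(Z_1\mid Z_0,Z_{-1},\dots)|^2.$$

Predicting from the past states can only reduce the error. Hence, under Condition R,

$$\hat T\ge E|z(S_1)-Pz(S_0)|^2=(z,(1-P^2)z). \tag{6}$$

As in [3], we write $T_M=\inf_{0<a<2/\beta^*}T(a)$ and $\mathcal E_M=\hat T/T_M$. When forming such ratios we exclude disturbances that are constant in time.

If $M(x)=\beta x$ and the disturbance is Gaussian with covariances $c^{|n|}$, formulas (42) and (48) of [3] give

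$$T(a)=\frac{2(1-c)}{(2-a\beta)\,[1-(1-a\beta)c]},\qquad \hat T=1-c^2. \tag{7}$$

The ratio $T(a)/\hat T$ equals $2/(1+s)$ when $\beta=\beta^*$ and $c=0$. It tends to $1/(1-r^2)$ when $\beta=\beta_*$ and $c\to1$. These examples satisfy both Conditions R and G, so $K(a)$ cannot be replaced in (1) by a smaller number.

**4. Basic inequalities for the loss.** In this section we assume Condition R and $\beta_*<\beta^*$. Nonnegativity of $P$ is not used before Lemma 3. Put

$$\sigma=r+s,\qquad t=\frac2{1+s}-\frac2{1+r}>0,$$

$$p(x)=\frac{M(x)-\beta^*x}{r-s},\qquad q(x)=\frac{\beta_*x-M(x)}{r-s},$$

and write $p_n=p(X_n)$, $q_n=q(X_n)$. Since $p(x)+q(x)=-x/a$ and $(1-r)p+(1-s)q=-M$, equations (3) and (4) become

$$\begin{aligned}Y_n&=(p_{n+1}-p_n)+(q_{n+1}-q_n),\\ Z_n&=(p_{n+1}-rp_n)+(q_{n+1}-sq_n).\end{aligned} \tag{8}$$

The system thus divides the disturbance between two linear systems, one with the least slope and one with the greatest. The next lemma restricts the division.

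LEMMA 1. *If $X$ and $X'$ are square integrable and have the same distribution, then*

$$E\langle p(X),q(X')\rangle\le E\langle p(X),q(X)\rangle.$$

PROOF. Let $\ell=\beta^*-\beta_*$ and $\Psi(x)=\Phi(x)-\beta_*|x|^2/2$, and put $g=\nabla\Psi(X)$, $g'=\nabla\Psi(X')$. Since $\Psi$ and $\ell|x|^2/2-\Psi$ are convex, a standard inequality [11, Theorem 2.1.5] gives

$$\Psi(X)\ge\Psi(X')+\langle g',X-X'\rangle+|g-g'|^2/(2\ell).$$

Take expectations. The values of $\Psi$ cancel, and $E|g-g'|^2=2E\langle g',g'-g\rangle$. Hence

$$E\langle g',\ell X-g\rangle\le E\langle g',\ell X'-g'\rangle.$$

This is the assertion, because $g=-(r-s)q(X)$ and $\ell X-g=-(r-s)p(X)$. ∎

Define functions $u,v$ on the state space by

$$u(S_0)=E(p_1\mid S_0),\qquad v(S_0)=E(q_1\mid S_0).$$

The variables $p_0,q_0$ depend only on $S_{-1},S_{-2},\dots$, and the reversed chain has transition operator $P$. Thus $E(p_0\mid S_0)=Pu(S_0)$ and $E(q_0\mid S_0)=Pv(S_0)$. Conditioning (8) on $S_0$ gives

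$$z=(1-rP)u+(1-sP)v. \tag{9}$$

For a polynomial $w$, put

$$Q_w(u,v)=\Big(z,(1-P)\Big[\frac{2u}{1+r}+\frac{2v}{1+s}\Big]\Big)+t\,\big(u,(1-P)w(P)v\big).$$

LEMMA 2. *Suppose $r\ge0$. Let $h$ be a polynomial with nonnegative coefficients and $h(1)=1$. Let $\tau=1$ if $s>0$, and let $\tau\in[0,1]$ be arbitrary if $s\le0$. Then $T(a)\le Q_w(u,v)$, where*

$$w(c)=\tau\Big[\sigma-rs(1+c)+(1-r)(1-s)\frac{1-h(c)}{1-c}\Big]. \tag{10}$$

PROOF. Let

$$G=E\langle p_0,q_0\rangle,\qquad I=G-E\langle p_0,q_1\rangle,\qquad J=G-E\langle p_1,q_0\rangle.$$

By Lemma 1, $I\ge0$ and $J\ge0$. Take the inner product of the second equation in (8), at $n=0$, with $p_1-p_0$ and then with $q_1-q_0$. Stationarity gives

$$(z,(1-P)u)=\tfrac12(1+r)E|p_1-p_0|^2+I+sJ,$$

$$(z,(1-P)v)=\tfrac12(1+s)E|q_1-q_0|^2+J+rI.$$

The first equation in (8) gives

$$T(a)=E|p_1-p_0|^2+E|q_1-q_0|^2+2(I+J).$$

Eliminating the two mean squares, we obtain the identity

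$$T(a)=Q_0(u,v)+t\,(sJ-rI). \tag{11}$$

Now fix $k\ge0$ and let $X'=F(Z_k,Z_{k+1},\dots)$. By reversibility, $(S_k,S_{k+1},\dots)$ has the law of $(S_0,S_{-1},\dots)$. Thus $X'$ has the law of $X_1$, and $E(q(X')\mid S_k)=v(S_k)$. By the Markov property,

$$E(q(X')\mid S_j,\ j\le0)=P^kv(S_0).$$

Lemma 1, applied to $X_1$ and $X'$, therefore gives $(u,P^kv)\le G$. Averaging over $k$,

$$(u,h(P)v)\le G. \tag{12}$$

Next let $\xi=p_1-rp_0$ and $\zeta=q_1-sq_0$. Their sum is a function of $S_0$, so their deviations from their conditional means given $S_0$ are opposite vectors. Consequently

$$(1-r)(1-s)G+rI+sJ=E\langle\xi,\zeta\rangle\le\big((1-rP)u,(1-sP)v\big). \tag{13}$$

The bracket in (10), multiplied by $1-c$, equals $(1-rc)(1-sc)-(1-r)(1-s)h(c)$. So (12) and (13) yield

$$\tau(rI+sJ)\le(u,(1-P)w(P)v).$$

The hypotheses on $r$ and $\tau$ ensure that $sJ-rI\le\tau(rI+sJ)$. Substitution in (11) completes the proof. ∎

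LEMMA 3. *Suppose $\sigma>0$ and $0<b\le1$, and let $w_b(c)=b(1-c)+\sigma c$. For any square-integrable $u,v$ satisfying* (9),

$$Q_{w_b}(u,v)\le K_b\hat T,\qquad K_b=\max\Big\{\frac1{1-r^2},\ \frac2{1+s}\Big[1+\frac{(1-b)^2}{4b}\Big]\Big\}. \tag{14}$$

PROOF. Let $A=(1-P)(1-rP)^{-1}$, which is nonnegative definite. We have

$$\frac{2(1-rc)}{1+s}-\frac{2(1-sc)}{1+r}+t\,w_b(c)=t(1+b)(1-c).$$

Eliminating $u$ by (9) therefore gives

$$Q_{w_b}=\frac{2(z,Az)}{1+r}+t(1+b)\big(z,A(1-P)v\big)-t\big(v,A(1-sP)w_b(P)v\big).$$

All these operators commute, and $(1-sc)w_b(c)$ is strictly positive on the spectrum of $P$. Completing the square in $v$, we find

$$Q_{w_b}\le(z,A\phi(P)z),\qquad \phi(c)=\frac2{1+r}+\frac{t(1+b)^2(1-c)^2}{4(1-sc)w_b(c)}. \tag{15}$$

For $0\le c\le1$,

$$(1-sc)w_b(c)-b(1-c)=c\,[\sigma(1-sc)-sb(1-c)]\ge0.$$

This is clear if $s\le0$. If $s>0$ it follows from $\sigma\ge sb$ and $1-sc\ge1-c$. Hence

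$$\phi(c)\le\frac2{1+r}+\frac{t(1+b)^2}{4b}(1-c).$$

The right side is affine in $c$. At $c=0$ it equals $2/(1+s)+t(1-b)^2/(4b)$, which is at most $K_b$. At $c=1$ it equals $2/(1+r)$, which is at most $2(1-r)K_b$. Since $r>0$, the function $K_b(1+c)(1-rc)$ is concave, and so it dominates $\phi$ on $[0,1]$. Thus $A\phi(P)\le K_b(1-P^2)$, and (6) gives (14). ∎

Widening the interval $[\beta_*,\beta^*]$ preserves Condition M. This permits three reductions in the proofs below.

(a) The case $\beta_*=\beta^*$ follows by letting $\beta^*$ decrease to $\beta_*$.

(b) If $r<0$, we may lower $\beta_*$ until $r=0$. The value $K(a)=2/(1+s)$ does not change.

(c) If $\sigma>1$, we may raise $\beta^*$ until $s=1-r$. Here $r>1/2$, so $2/(2-r)\le1/(1-r^2)$, and the value $K(a)=1/(1-r^2)$ does not change.

**5. Properties of the procedure when the disturbance is Gaussian.** In the Gaussian case the worst efficiency can be found for every gain.

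THEOREM 1. *Suppose Conditions M and G hold. Then $T(a)\le K(a)\hat T$ for every $0<a<2/\beta^*$. For each such $a$ the constant is the best possible.*

The main step is to show that each of the two linear systems in (8) receives a nonnegative share of every autoregressive component of the disturbance.

PROOF. Sharpness was shown after (7). By smoothing $M$ we may assume it is continuously differentiable.

Suppose first that $\nu$ has finitely many atoms $c_i$, with masses $\nu_i>0$. Then $Z_n=\sum_iZ_n^i$, where the $Z^i$ are independent Gaussian autoregressions with covariances $\nu_ic_i^{|n|}$. Let $S_n=(Z_n^i)_i$. This chain is reversible, and its operator $P$ is the square of the one with parameters $\sqrt{c_i}$. So Condition R holds.

The coordinate functions $z^i$ are orthogonal and satisfy $Pz^i=c_iz^i$. Let

$$\bar u=\sum_iu_iz^i,\qquad \bar v=\sum_iv_iz^i$$

be the orthogonal projections of $u,v$ on their span. The projection commutes with $P$, so $\bar u,\bar v$ satisfy (9). Equivalently,

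$$(1-rc_i)u_i+(1-sc_i)v_i=1. \tag{16}$$

We claim that

$$u_i\ge0,\qquad v_i\ge0. \tag{17}$$

Fix $i$ and write $c=c_i$. Put

$$\pi_n=\frac{\beta^*-M'(X_n)}{\beta^*-\beta_*}\in[0,1],\qquad \rho_n=1-aM'(X_n)=\pi_nr+(1-\pi_n)s,$$

and define the bounded stationary sequence

$$\eta_{n+1}=1+c\rho_n+c^2\rho_n\rho_{n-1}+\cdots=1+c\rho_n\eta_n.$$

The variables $Z_{-j}-c^jZ_0^i$, $j\ge0$, are jointly independent of $Z_0^i$. With these held fixed, differentiation of the recursion shows that $-X_1/a$ has derivative $\eta_1$ with respect to $Z_0^i$. Passage to the remote past is justified by $|\rho_n|\le\varrho<1$. The derivatives of $p_1$ and $q_1$ are then $\pi_1\eta_1$ and $(1-\pi_1)\eta_1$. Gaussian integration by parts gives

$$u_i=E(p_1Z_0^i)/\nu_i=E\pi_1\eta_1,\qquad v_i=E(1-\pi_1)\eta_1.$$

The variable $\eta_1$ can be negative when $s<0$, so a further argument is needed. Let $x_0=1/(1-cs)\ge1/2$ and $V(x)=(x-x_0)^2$. Then

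$$V(1+csx)=c^2s^2V(x)\le V(x),$$

$$V(1+crx)-V(x)=(1-2x_0)+\gamma x-(1-c^2r^2)x^2\le\gamma x,$$

where $\gamma=2x_0(1-c^2rs)>0$. Since

$$\eta_{n+1}=\pi_n(1+cr\eta_n)+(1-\pi_n)(1+cs\eta_n),$$

convexity of $V$ gives $V(\eta_{n+1})-V(\eta_n)\le\gamma\pi_n\eta_n$. The left side has mean zero, so $u_i\ge0$. Interchanging $r$ with $s$, and $\pi_n$ with $1-\pi_n$, gives $v_i\ge0$. This proves (17).

By reductions (a)–(c), two cases remain.

*Case 1: $s\le0\le r$.* Lemma 2 with $\tau=0$ gives

$$T(a)\le\sum_i\nu_i(1-c_i)\Big[\frac{2u_i}{1+r}+\frac{2v_i}{1+s}\Big].$$

For $0\le c\le1$ we have

$$\frac2{1+r}\le K(a)(1+c)(1-rc),\qquad \frac2{1+s}\le K(a)(1+c)(1-sc).$$

The first inequality holds at both endpoints and has a concave right side. The second holds because $s\le0$. By (16) and (17),

$$T(a)\le K(a)\int(1-c^2)\,\nu(dc). \tag{18}$$

*Case 2: $s>0$ and $\sigma\le1$.* Use Lemma 2 with $h=1$. Then $w(c)=\sigma-rs(1+c)$, and on $[0,1]$

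$$0\le w(c)\le\sigma\le w_1(c).$$

The remainders $u^\perp=u-\bar u$ and $v^\perp=v-\bar v$ satisfy $(1-rP)u^\perp=-(1-sP)v^\perp$. Their contribution to $Q_w(u,v)$ is therefore

$$-t\big(v^\perp,A(1-sP)w(P)v^\perp\big)\le0.$$

Since $u_iv_i\ge0$, it follows that

$$T(a)\le Q_w(\bar u,\bar v)\le Q_{w_1}(\bar u,\bar v).$$

The proof of Lemma 3, with $b=1$, bounds the last expression by $K(a)(z,(1-P^2)z)$. This is again (18).

Now let $\nu$ be arbitrary. Take independent Gaussian white noises $B_n$ on $[0,1)$ with intensity $\nu$, and represent the disturbance as

$$Z_n=\sum_{j\ge0}\int\sqrt{1-c^2}\,c^j\,B_{n-j}(dc).$$

Replacing $c$ in the integrand by $\lfloor Nc\rfloor/N$ gives a disturbance with finitely many atoms. It converges to $Z_n$ in mean square, because $(\sqrt{1-c^2}\,c^j)_{j\ge0}$ is a unit vector of $\ell^2$ that depends continuously on $c\in[0,1)$. Hence (18) holds for $\nu$. Finally, the term $j=0$ is independent of $Z_{n-1},Z_{n-2},\dots$, so $\hat T\ge\int(1-c^2)\,\nu(dc)$. ∎

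**6. Properties of the procedure without normality.** We now allow any dimension and any disturbance satisfying Condition R.

THEOREM 2. *Suppose Conditions M and R hold, and $0<a<2/(\beta_*+\beta^*)$. Put*

$$b=\min(1,\sigma+rs)\quad\text{if }s\ge0,\qquad b=\frac\sigma{1-rs}\quad\text{if }s<0,$$

*where $\sigma=r+s$. Then $T(a)\le K_b\hat T$, with $K_b$ as in* (14). *In particular, if $(2-a\beta_*)(2-a\beta^*)\ge2$, then $T(a)\le K(a)\hat T$, and this constant is the best possible.*

PROOF. The restriction on $a$ says that $\sigma>0$. By reductions (a) and (c) we may assume $s<r$ and $\sigma\le1$. In view of Lemmas 2 and 3, it is enough to choose $h$ and $\tau$ so that (10) equals $w_b$.

If $s\le0$, take $h(c)=c$ and $\tau=\sigma/(1-rs)\in(0,1)$. Then (10) is $\tau(1-rsc)$, which is affine with values $b$ at $0$ and $\sigma$ at $1$.

If $s>0$, take $\tau=1$ and put

$$k=\frac{2rs}{(1-r)(1-s)}.$$

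Because $\sigma\le1$, we have $0<k\le2$. Moreover $k\le1$ exactly when $\sigma+rs\le1$. In that case take $h(c)=1-k+kc$, which makes (10) equal to $\sigma+rs(1-c)$. Otherwise take $h(c)=(2-k)c+(k-1)c^2$, which makes (10) equal to $1-c+\sigma c$. In either case we obtain $w_b$.

The last hypothesis of the theorem is equivalent to $\sigma+rs\ge1$, and it implies $s>0$. It therefore gives $b=1$ and $K_b=K(a)$. ∎

The same argument bounds the loss in terms of the mean square step of the disturbance. For this, reversibility alone is enough.

THEOREM 3. *Suppose Conditions M and R hold, except that $P$ need not be nonnegative definite. If $0<a\beta^*\le1$ and $a\beta_*\le2/5$, then*

$$T(a)\le\frac{E|Z_1-Z_0|^2}{a\beta_*(2-a\beta_*)}, \tag{19}$$

*and the constant is the best possible.*

For an arbitrary stationary disturbance, (5) gives the constant $(a\beta_*)^{-2}$. That constant is approached by $M(x)=\beta_*x$ and a slow sinusoid with random phase. The constant in (19) is the one that belongs to a random walk and the response $\beta_*x$.

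PROOF. Raise $\beta^*$ to $1/a$, so that $s=0$, $r\ge3/5$ and $t=2r/(1+r)$. Lemma 2 with $h=1$ and $\tau=1$ gives the constant polynomial $w=r$, which is $w_b$ with $b=r$. It is positive on all of $[-1,1]$, so (15) remains valid, with

$$\phi(c)=\frac2{1+r}+\frac{1+r}2(1-c)^2.$$

For $r\ge3/5$ we have $(1+r)(1-r^2)\le2r$. Hence, on $[-1,1]$,

$$\phi(c)\le\frac2{1+r}+\frac{2r(1-c)}{1-r^2}=\frac{2(1-rc)}{1-r^2}.$$

Thus $T(a)\le2(z,(1-P)z)/(1-r^2)$, which is (19). Sharpness follows from (7) with $\beta=\beta_*$ and $c\to1$. ∎

**7. The choice of gain when only the slope bounds are known.** Recall the definitions (2), and for $\kappa>2$ put

$$\lambda_\kappa=\max\{.9,\ 1-\kappa^{-1/2}\}.$$

THEOREM 4. *Suppose Condition M holds.*

(i) *Under Condition G, $\hat T/T(a_\kappa)\ge e(\kappa)$ for every $\kappa$.*

(ii) *Under Condition R, $\hat T/T(a_\kappa)\ge e(\kappa)$ if $\kappa\le2$.*

(iii) *Under Condition R, $\hat T/T(\lambda_\kappa a_\kappa)\ge\lambda_\kappa e(\kappa)$ if $\kappa>2$.*

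*In* (i) *and* (ii) *the bound is sharp, and every other gain in $(0,2/\beta^*)$ has a smaller worst-case efficiency.*

PROOF. The number $r_\kappa$ is the root in $[1/2,1)$ of $2r^2=\kappa(1-r)$, and it increases with $\kappa$. At $a=a_\kappa$ we have $s=1-2r_\kappa^2$, so both terms in $K(a)$ equal $1/e(\kappa)$. The first term is larger for $a<a_\kappa$, and the second is larger for $a>a_\kappa$. Theorem 1 and the examples (7) now give (i) and the final assertion.

At $a=a_\kappa$,

$$(1+r)(1+s)=2+2r_\kappa(1-r_\kappa-r_\kappa^2).$$

This is at least $2$ exactly when $\kappa\le2$, so Theorem 2 gives (ii).

For (iii), write $e=e(\kappa)$ and $m=1-r_\kappa=e/(1+r_\kappa)$. Note that $e=2r_\kappa^2(1+r_\kappa)/\kappa\le4/\kappa$. At the gain $\lambda a_\kappa$, with $0<\lambda<1$, we have

$$1-r^2\ge\lambda e,\qquad \frac{1+s}2=1-\lambda+\lambda e,\qquad \sigma=2(1-\lambda)+\lambda(2e-m)>0.$$

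Theorem 2 therefore gives efficiency at least $\lambda e$ provided

$$e\,\frac{(1-b)^2}{4b}\le\frac{1-\lambda}\lambda. \tag{20}$$

If $\sigma\ge1$, then $b=1$ and (20) holds. Suppose $\sigma<1$. Then $b\ge\sigma/(2-\sigma)$. For $s\ge0$ this follows from $b\ge\sigma$, and for $s<0$ from $-rs\le-s\le1-\sigma$. So the left side of (20) is at most

$$\frac{e(1-\sigma)^2}{\sigma(2-\sigma)}. \tag{21}$$

If $\lambda=1-\kappa^{-1/2}$, then (21) is at most

$$\frac e{2\sigma}\le\frac1{\kappa(1-\lambda)}=1-\lambda,$$

and (20) holds.

If $\lambda=.9$, we use $m\le.62e$, which is valid for $\kappa\ge2$. Then $\sigma\ge.2+1.24e$, and (21) is at most

$$\frac1{1.24}\cdot\frac{(\sigma-.2)(1-\sigma)}\sigma\cdot\frac{1-\sigma}{2-\sigma}\le\frac{1.2-2\sqrt{.2}}{1.24}\cdot\frac49<\frac19.$$

So (20) holds in this case also. ∎

**8. The efficiency when the process is known.** Comer's efficiency $\mathcal E_M$ allows the gain to depend on the response and on the law of the disturbance. Under Condition R, this freedom cannot raise the guarantee above $e(\kappa)$.

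THEOREM 5. *Fix $d$, $\beta_*$ and $\beta^*$, and let $\mathcal E^*$ be the infimum of $\mathcal E_M$ over all processes satisfying Conditions M and R. Then*

$$\mathcal E^*=e(\kappa)\quad\text{if }\kappa\le2,\qquad\qquad \lambda_\kappa e(\kappa)\le\mathcal E^*\le e(\kappa)\quad\text{if }\kappa>2.$$

*In particular, $\kappa\,\mathcal E^*\to4$ as $\kappa\to\infty$.*

The proof constructs a single process in which rare large jumps meet the least slope, while small independent errors meet the greatest.

PROOF. The lower bounds follow from Theorem 4. For the upper bound it suffices to take $d=1$, since further coordinates can be given a linear response and no disturbance.

The two terms in $K(a)$ are convex on $(0,2/\beta^*)$, and their derivatives at $a_\kappa$ have opposite signs. So there is $\theta\in(0,1)$ such that

$$\frac\theta{1-r^2}+\frac{2(1-\theta)}{1+s}\ge\frac1{e(\kappa)}\qquad\text{for all }0<a<2/\beta^*. \tag{22}$$

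For $H\ge2$ let

$$Z_n=H\chi_n+\sqrt{1-\theta}\,\varepsilon_n.$$

Here the $\varepsilon_n$ are independent fair signs. The sequence $\{\chi_n\}$ is an independent stationary chain on $\{-1,1\}$ that changes sign with probability $\theta/(4H^2)$ at each step. The four-state chain $(\chi_n,\varepsilon_n)$ satisfies Condition R. Its state is determined by $Z_n$, so

$$\hat T=\theta\Big(1-\frac\theta{4H^2}\Big)+1-\theta\le1.$$

Let $M$ be continuous with $M(0)=0$. Give it slope $\beta^*$ where its value is within $\sqrt H$ of $H$ or $-H$, and slope $\beta_*$ elsewhere. Then $|M(x)-\beta_*x|\le2\sqrt H$, and hence

$$|Y_{n+1}-(1-a\beta_*)Y_n-(Z_{n+1}-Z_n)|\le4\sqrt H. \tag{23}$$

It remains to show that $\liminf_{H\to\infty}T_M\ge1/e(\kappa)$. If this fails, then along some sequence $H\to\infty$ there are gains $a_H\to a\in[0,2/\beta^*]$ whose losses converge to a limit $T_\infty<1/e(\kappa)$. Let $r,s$ correspond to $a$, and let $r_H,s_H$ correspond to $a_H$.

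By Chebyshev's inequality, the event $B=\{|Y_0|\le H^{1/4}\}$ has probability tending to one. It is independent of the later sign changes and of $\varepsilon_1,\varepsilon_2,\dots$. Fix $N\ge2$. We bound $EY_N^2$ from below using disjoint events.

First suppose that $B$ occurs and that the only sign change at times $1,\dots,N$ is at time $k$. This has probability $(1+o(1))\theta/(4H^2)$. By (23),

$$|Y_N|=2H|r_H|^{N-k}+O(\sqrt H)$$

uniformly on this event. It therefore contributes $\theta r^{2(N-k)}+o(1)$ to $EY_N^2$.

Next suppose that $B$ occurs and that there is no sign change at these times. This has probability tending to one. By (5), $|Y_n|\le H^{1/4}+2N$ for $0\le n\le N$. For large $H$, the values $M(X_n)=Y_n-Z_n$ thus stay within $\sqrt H$ of $-H\chi_0$, and

$$Y_{n+1}=s_HY_n+Z_{n+1}-Z_n,\qquad 0\le n<N.$$

So $Y_N$ is the sum of a term determined at time $0$ and the independent centered term

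$$\sqrt{1-\theta}\,\Big[\varepsilon_N-(1-s_H)\sum_{j=0}^{N-2}s_H^j\varepsilon_{N-1-j}\Big].$$

Adding the contributions, we obtain

$$T_\infty\ge\theta\sum_{j=0}^{N-1}r^{2j}+(1-\theta)\Big[1+(1-s)^2\sum_{j=0}^{N-2}s^{2j}\Big].$$

Let $N\to\infty$. If $a=0$ or $a=2/\beta^*$, the right side diverges. Otherwise it converges to the left side of (22). Either conclusion contradicts $T_\infty<1/e(\kappa)$. ∎

**9. Numerical examples.** Table 1 gives the gains and guarantees of Theorem 4, rounded. Its first column shows that Comer's choice $a=.5/\beta$ is exactly minimax for a linear response. If the slope may vary by a factor of two, a gain computed from the two bounds still has efficiency above 61 percent.

TABLE 1

*Gain and guaranteed efficiency for various slope ratios*

| $\kappa$ | 1 | 1.5 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $a_\kappa\beta^*$ | .500 | .647 | .764 | 1.072 | 1.459 | 1.924 |
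| Exact guarantee $e(\kappa)$ under Condition G | .750 | .677 | .618 | .464 | .271 | .0381 |
| Proved guarantee under Condition R | .750 | .677 | .618 | .418 | .243 | .0343 |

Three examples show why the conditions on the disturbance are imposed. Each uses the bound $E|Z_1-Z_0|^2\le4T_M$, which follows from (5).

*Positive correlation is not enough.* Let $Z_n=\sum_{j=0}^k\binom kj\xi_{n-j}$, with independent standard normal $\xi_n$. The covariances are nonnegative and nonincreasing. The polynomial $(1+x)^k$ has no zero inside the unit circle, so $\hat T=1$. But $E(Z_1-Z_0)^2=2\binom{2k}k/(k+1)$, and so $\mathcal E_M\to0$ as $k\to\infty$.

*Autoregressive covariances are not enough.* Let $U_n$ be stationary and uniform on $[0,1)$ with $U_{n+1}=2U_n \bmod 1$, and let $Z_n=\sqrt{12}\,(U_n-\tfrac12)$. The covariances are $2^{-|n|}$, as in Comer's example with $c=.5$. This chain is not reversible, and $\hat T=0<T_M$.

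*Nonnegativity of $P$ cannot be dropped from the efficiency bounds.* A Gaussian autoregression with covariances $c^{|n|}$ and $c<0$ is reversible. As $c\to-1$ we have $\hat T\to0$ and $E(Z_1-Z_0)^2\to4$, so again $\mathcal E_M\to0$.
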